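# The Cost of Inferring Cause and Effect by Heteroscedastic Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

HECI (Xu et al., 2022) tells cause from effect by splitting the domain of the presumed cause into segments, each with its own polynomial and noise variance. It finds the BIC-optimal partition in time quadratic in the number of bins $b$. We study how far this can be improved for samples of $n$ points with $O(\log n)$-bit coordinates.

We prove two conditional lower bounds for computing the predicted direction when the two scores differ by at least an inverse polynomial in $n$. With HECI's cubic polynomials, on grids that may have empty cells, this is at least as hard as Hopcroft's point–line incidence problem, whose best known exponent is $4/3$. Under the Strong Exponential Time Hypothesis, no exponent below $2$ works for all fixed degrees, even without empty cells.

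We complement these bounds with two real-RAM algorithms. For every fixed degree $d$, any inverse-polynomial accuracy can be reached in expected time $O(n+b^{2-1/(3d+4)+\varepsilon})$. An error of $\delta$ per segment can be reached in time $O(n+\delta^{-1}b\log^3 n)$.

## 1. Introduction

Conditional independence tests cannot distinguish $X\to Y$ from $Y\to X$. Bivariate methods therefore restrict the generating process, and commonly fit the restricted model in both directions and compare the fits. HECI (Xu et al., 2022) allows the noise variance to change with the cause. It bins the regressor, merges the bins into segments by minimizing a BIC score, and reports the direction with the smaller minimum.

Xu et al. search the exponentially many partitions exactly, in time $O(b^2n)$. Prefix sums and the standard recursion for optimal partitioning reduce this to $O(n+b^2)$. That is fast on a coarse grid. To locate changes in the noise precisely, however, the grid must be refined with the sample, and then the quadratic term dominates. In this paper we ask how much of that term is necessary, given that we only want one bit, the direction.

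As an example of what makes the problem hard, consider a bin with noise variance close to $2$ next to one with variance close to $0$. We can tune the two so that BIC is exactly indifferent between giving each its own segment and absorbing both into a neighboring segment of variance $1$. With $m$ such pairs on each side of a central region, $(m+1)^2$ partitions tie. We show that a small perturbation of the regression function can break these ties according to a prescribed table of inner products. Finding the best partition then solves a geometric search problem.

This gives two lower bounds on predicting the direction, for inputs with $O(\log n)$-bit coordinates and an inverse-polynomial gap between the scores.

- With cubic polynomials and empty grid cells allowed, time $O(n^{4/3-\varepsilon})$ would break the $4/3$ barrier for Hopcroft's problem on integer inputs.
- Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a fixed degree for which time $O(n^{2-\varepsilon})$ is impossible, even without empty cells.

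We then show that two natural strengthenings are false on the real RAM. No fixed degree needs quadratic time at this precision, and near-linear time suffices once a constant error per segment is tolerated.

In Sec. 2 we specify the problem and state the lower bounds. We give the algorithms in Sec. 3, discuss related work in Sec. 4, and conclude in Sec. 5. All proofs are in the Supplementary Material.

## 2. Theory

### 2.1. Score and Decision

The sample $\{(x_i,y_i)\}_{i=1}^n$ is divided into $b$ bins according to $x$. A *segment* is a union of consecutive bins. For a segment $S$ with $T$ points, let $\mathrm{RSS}_e(S)$ be the least residual sum of squares over polynomials of degree at most $e$. The cost of $S$ is

$$c(S)=\min_{1\le e\le d}\Big[T\log\frac{\mathrm{RSS}_e(S)}{T}+(e+2)\log n\Big].\tag{1}$$

The score of a partition is the sum of its segment costs, and $\mathit{Score}_{X\to Y}$ is the least such score. This is the BIC score of Xu et al., with a polynomial of degree $e$ counted as $e+1$ coefficients. HECI uses $d=3$. Affine changes of $x$ do not affect (1), and multiplying $y$ by $\sigma$ adds $T\log\sigma^2$.

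HECI rescales both variables to $[0,1]$, uses a grid of equal-width cells (the last one closed), and compares $\mathit{Score}_{X\to Y}$ with $\mathit{Score}_{Y\to X}$. We take the bins to be the non-empty cells. A binned sample is *regular* if every bin has at least

$$w=\max(10,d+2)$$

distinct regressor values and has $\mathrm{RSS}_d>0$.

**Decide$(d,C)$.** *The input is a sample with integer coordinates of absolute value at most $n^C$, and a grid of at most $n^C$ cells. The sample is regular in both directions, and the two scores differ by at least $n^{-C}$. Return the direction with the smaller score.*

Approximating both scores to within $n^{-C}/3$ solves this problem. Our lower bounds therefore also apply to computing the score or a nearly optimal partition. Throughout, hidden constants may depend on $d$ and on the constants in bit lengths.

### 2.2. Selecting a Pair of Cuts

We arrange bins of $w$ consecutive integers in the order

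$$A_m,B_m,\dots,A_1,B_1,\quad\underbrace{\text{one or more bins}}_{\text{center}},\quad B'_1,A'_1,\dots,B'_m,A'_m.\tag{2}$$

The $A$-bins will have high noise and the $B$-bins low noise. Let $S_{ij}$ be the segment formed by the center, the $i$ nearest pairs on the left, and the $j$ nearest pairs on the right. For a linear functional $s$ on polynomials of degree at most $d$, put

$$R_{ij}(s)=\max_{\deg q\le d}\Big[2s(q)-\sum_{x\in S_{ij}}q(x)^2\Big].$$

In any polynomial basis, $R_{ij}(s)=s^\top G_{ij}^{-1}s$, where $G_{ij}$ is the Gram matrix of $S_{ij}$.

**Lemma 1** *Fix $d\ge1$. Let the layout (2) have at most $n$ points, with $n$ large, and use this $n$ in (1). For $1\le i,j\le m$, let $s_i,s'_j$ be functionals and $u_i,u'_j$ numbers. Let $H\ge n^2$ be an integer. Assume that $H$, the $x$-values, the $u$'s, and the values of the functionals on monomials are bounded by $n^{O(1)}$.*

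*In time $n\log^{O(1)}n$ we can compute numbers $\kappa$ and $\tau\ge n^{-O(1)}$, and $O(\log n)$-bit responses $y=Hx^d+O(1)$, such that the sample is regular and has optimal score*

$$\kappa+\tau^2\Big(\min_{1\le i,j\le m}\big[u_i+u'_j-R_{ij}(s_i+s'_j)\big]\pm\tfrac1{10}\Big).$$

The proof is in A.1. It shows that every optimal partition consists of one segment $S_{ij}$ and single bins. The low variances encode the $u$'s, and small polynomials added on the $A$-bins encode the functionals.

### 2.3. From Inner Products to Causal Decisions

We reduce from the following problem.

**Pair$(k)$.** *The input consists of vectors $a_i,a'_j\in\mathbb Q^k$ and weights $\alpha_i,\alpha'_j\in\mathbb Q$ for $1\le i,j\le m$. All entries have $O(\log m)$ bits and absolute value at most $U$, where $1\le U\le m^{O(1)}$. For*

$$\mu=\min_{i,j}\big(\alpha_i+\alpha'_j-2\langle a_i,a'_j\rangle\big),$$

*distinguish $\mu\le0$ from $\mu\ge1$.*

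**Theorem 1** *Fix $d\ge2$. An instance of Pair$(d+1)$ can be turned, in time $n\log^{O(1)}n$, into an instance of Decide$(d,C)$ whose answer is $X\to Y$ if and only if $\mu\le0$. The constant $C$ depends only on $d$ and the constants in the input size bounds. The instance has $n=O(b)$ points, and we can achieve either*

*(a) $n=O(m)$, on a grid with empty cells, or*

*(b) $n=O(mU^2)$, on a grid with no empty cell in either direction.*

The proof is in A.2. The main obstacle is that $G_{ij}$ depends on both cuts. For (a) we cluster the design so that $G_{ij}$ is almost diagonal, and then scale its two varying entries away. For (b) we make the center long. Finally, we add a mirrored reference sample, which turns the comparison of the two directions into a threshold test.

### 2.4. Cubic Polynomials

Hopcroft's problem asks whether any of $m$ points in the plane lies on any of $m$ lines. The best known running time is $O(m^{4/3})$ (Chan & Zheng, 2022), and this is optimal for the class of partitioning algorithms (Erickson, 1996). The problem embeds in Pair$(4)$, which is exactly the dimension that HECI's cubic polynomials provide.

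**Corollary 1** *Let $d\ge3$ and $0<\varepsilon<1/3$. Suppose that for every $C$, Decide$(d,C)$ can be solved in time $O(n^{4/3-\varepsilon})$, with empty cells allowed. Then Hopcroft's problem with $O(\log m)$-bit integer inputs can be solved in time $O(m^{4/3-\varepsilon})$.*

### 2.5. Polynomials of Large Degree

The Orthogonal Vectors Hypothesis (OVH) states that for every $\varepsilon>0$ there is a $c$ such that no $O(m^{2-\varepsilon})$-time algorithm decides whether two sets of $m$ vectors in $\{0,1\}^{c\log_2m}$ contain an orthogonal pair. It follows from SETH (Williams, 2005).

**Corollary 2** *Assume OVH. For every $\varepsilon>0$ there are constants $d$ and $C$ such that Decide$(d,C)$ cannot be solved in time $O(n^{2-\varepsilon})$. This holds even if $n=O(b)$ and no cell is empty.*

Thus the exponent $2$ of dynamic programming is the best that can hold for all degrees. The corollaries are proved in A.3 and A.4.

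## 3. Algorithms

Both algorithms run on a real RAM with unit-cost logarithms, and take the binned sample as input.

### 3.1. High Precision

The degree in Corollary 2 must depend on $\varepsilon$.

**Theorem 2** *Fix $d$, $C$ and $\varepsilon>0$. For a regular sample with integer coordinates of absolute value at most $n^C$, a partition whose score is within $n^{-C}$ of the optimum can be found in expected time*

$$O\big(n+b^{\,2-1/(3d+4)+\varepsilon}\big).$$

The proof is in B.1. The logarithm in (1) is not algebraic, but a small power of $n$ many polynomial pieces of constant degree approximate it well enough. The search for the last cut then becomes semialgebraic range searching. For $d=3$ the exponent is $25/13+\varepsilon$.

### 3.2. Tolerating a Small Error

The instances of Theorem 1 are close to a tie, and some such restriction is necessary.

**Theorem 3** *Fix $d$ and $C$, and let $0<\delta\le1$. For a regular sample with integer coordinates of absolute value at most $n^C$, we can find in time $O(n+\delta^{-1}b\log^3n)$ a partition $\mathcal P$ such that*

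$$\mathrm{score}(\mathcal P)\le\mathrm{score}(\mathcal P')+\delta|\mathcal P'|\quad\text{for every partition }\mathcal P'.$$

The proof is in B.2. The algorithm returns HECI's direction whenever the score gap exceeds $\delta$ times the number of segments in an optimal partition for the winning direction. For comparison, BIC itself charges at least $3\log n$ per segment.

For $d\ge3$, the factor $\delta^{-1}$ cannot be replaced by $\delta^{-o(1)}$ without solving Hopcroft's problem in almost linear time. This follows from the reduction behind Corollary 1 by taking $\delta=n^{-C-1}$.

## 4. Related Work

The identifiability of heteroscedastic models and the reliability of Gaussian scores have been studied by Immer et al. (2023), Schultheiss & Bühlmann (2023) and Sun & Schulte (2023). Those works ask whether a score points in the causal direction. We ask what it costs to learn where HECI's score points.

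Quadratic dynamic programs for segmentation go back to Bellman (1961); see Jackson et al. (2005) for the penalized version. Pruning (Killick et al., 2012; Maidstone et al., 2017) is often much faster, but does not give a subquadratic worst-case bound for (1). Acharya et al. (2016) obtain near-linear time with statistical guarantees. Guha et al. (2006) and Tatti (2019) approximate a nonnegative total cost within a multiplicative factor. We know of no earlier conditional lower bound for segmented polynomial regression in one variable. Nor do we know of a truly subquadratic algorithm for (1) at inverse-polynomial accuracy.

Closest to our lower bounds is the work of Künnemann et al. (2017), who relate one-dimensional dynamic programs with arbitrary low-rank weights to minimum inner product. In our setting the weights must be the likelihoods of an actual sample, on all segments at once, and Lemma 1 achieves this.

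We borrow several tools. The lifting of Hopcroft's problem follows Erickson (1995). Corollary 2 rests on the dimension reduction of Saha et al. (2026) and the Chinese remainder technique of Chen (2020). Our algorithms use the divide-and-conquer scheme found in Künnemann et al. (2017). Theorem 2 uses the data structure of Agarwal et al. (2013). Theorem 3 groups cut positions in the spirit of Guha et al. (2006), and reuses a model fitted on a sub-interval, as Qian et al. (2023) do under distributional assumptions.

## 5. Conclusion

At inverse-polynomial precision, HECI's quadratic running time can be beaten for every fixed degree, but under SETH not by one exponent for all degrees. Already for cubic polynomials, on grids with empty cells, predicting the direction is as hard as Hopcroft's problem. The difficulty lies in near-ties, since a small error per segment brings the time down to near-linear.

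The cubic exponent remains open between $4/3$ (conditionally) and $25/13$. We also have no superlinear bound for cubic polynomials without empty cells, or for linear segments.

## References

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. Fast algorithms for segmented regression. *ICML*, 2016.

Agarwal, P. K., Matoušek, J., and Sharir, M. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 2013. arXiv:1208.3384.

Bellman, R. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 1961.

Chan, T. M. and Zheng, D. W. Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.

Chen, L. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.*, 2020.

Erickson, J. On the relative complexities of some geometric problems. *CCCG*, 1995.

Erickson, J. New lower bounds for Hopcroft's problem. *Discrete Comput. Geom.*, 1996.

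Guha, S., Koudas, N., and Shim, K. Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.*, 2006.

Immer, A., Schultheiss, C., Vogt, J. E., Schölkopf, B., Bühlmann, P., and Marx, A. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

Jackson, B., Scargle, J. D., et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.*, 2005.

Killick, R., Fearnhead, P., and Eckley, I. A. Optimal detection of changepoints with a linear computational cost. *JASA*, 2012.

Künnemann, M., Paturi, R., and Schneider, S. On the fine-grained complexity of one-dimensional dynamic programming. *ICALP*, 2017.

Maidstone, R., Hocking, T., Rigaill, G., and Fearnhead, P. On optimal multiple changepoint algorithms for large data. *Stat. Comput.*, 2017.

Qian, C., Wang, G., and Zou, C. Reliever: Relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150, 2023.

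Saha, B., Xu, Y., and Ye, C. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

Schultheiss, C. and Bühlmann, P. On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104, 2023.

Sun, X. and Schulte, O. Cause-effect inference in location-scale noise models: Maximum likelihood vs. independence testing. *NeurIPS*, 2023.

Tatti, N. Strongly polynomial efficient approximation scheme for segmentation. *Inf. Process. Lett.*, 2019.

Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

Xu, S., Mian, O., Marx, A., and Vreeken, J. Inferring cause and effect in the presence of heteroscedastic noise. *ICML*, 2022.

---

## A. Lower Bounds

We use two elementary facts throughout. First, the function $g(t)=t-1-\log t$ satisfies

$$0\le g(t)\le(t-1)^2/t\qquad(t>0).\tag{3}$$

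Second, a nonsingular integer matrix of constant size with entries $n^{O(1)}$ has an inverse with entries $n^{O(1)}$. A residual sum of squares is a ratio of Gram determinants. So for polynomially bounded integer data, a nonzero one lies between $n^{-O(1)}$ and $n^{O(1)}$.

### A.1. Proof of Lemma 1

**Construction.** Put $\lambda=(d+2)\log n$ and $s_0=s'_0=0$. All values $R_{ij}(s_i+s'_j)$ are $n^{O(1)}$. We can therefore choose $u_0=u'_0=n^{O(1)}$ so large that an index $0$ never attains the minimum of $u_i+u'_j-R_{ij}(s_i+s'_j)$ over $0\le i,j\le m$. Then let $\tau=n^{-C_0}$ for a sufficiently large constant $C_0$.

Since $w\ge d+2$, there is a vector $\nu$ on $w$ consecutive integers that has $\sum\nu^2=w$ and is orthogonal to all polynomials of degree at most $d$. The same $\nu$ works for every bin. On each bin we set

$$y=Hx^d+z+\rho\nu,$$

with $z$ and $\rho\ge0$ as follows.

- On center bins, $z=0$ and $\rho^2=1$.
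- On $B_i$, $z=0$ and $\rho^2=v_i$.
- On $A_i$, $z$ is the polynomial of degree at most $d$ with $\sum_{x\in A_i}z(x)q(x)=\tau(s_i-s_{i-1})(q)$ for all $q$ of degree at most $d$. With $\zeta_i=\frac1w\sum_{A_i}z^2$, we set $\rho^2=2-\zeta_i-v_i$.

Here $v_i$ is the smaller root of

$$w\log\big(v(2-\zeta_i-v)\big)+2\lambda=\tau^2(u_{i-1}-u_i).\tag{4}$$

The right half is built in the same way from $s'$ and $u'$.

The sum $\omega$ of $z^2$ over all points is at most $\tau^2n^{O(1)}$, where the exponent does not depend on $C_0$. So we may assume that $\omega=o(1)$, $\omega^2=o(\tau^2)$ and $\tau^2(u_i-u_{i'})=o(1)$ for all $i,i'$. By (4), $n^{-2}/3\le v_i=o(1)$.

**Segment costs.** For a segment $S$ with $T$ points, let $Q(S)=\sum_S(y-Hx^d)^2\le2T$. Every pair $A_i\cup B_i$ and every center bin has $Q=T$. Since $\nu$ is orthogonal to polynomials on each bin,

$$\mathrm{RSS}_d(S)=Q(S)-\Pi(S),\qquad0\le\Pi(S)\le\omega,$$

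where $\Pi(S)$ is the squared norm of the projection of $z$ onto the polynomials on $S$.

For $e<d$, a single bin already forces $\mathrm{RSS}_e(S)=\Omega(H^2)$, which exceeds $n\,\mathrm{RSS}_d(S)$. As $T>d$, degree $d$ attains the minimum in (1). We write $\mathrm{RSS}=\mathrm{RSS}_d$. Equation (4) now says

$$c(A_i)+c(B_i)=\tau^2(u_{i-1}-u_i).\tag{5}$$

Define the gain $\Gamma(S)=\Pi(S)+T\,g(\mathrm{RSS}(S)/T)\ge0$. Then

$$c(S)=\lambda-\Gamma(S)+(Q(S)-T).$$

The last term sums to zero over every partition. So the score of a partition is $\sum_S(\lambda-\Gamma(S))$. By (3),

$$\Gamma(S)\le\omega+\frac{(\mathrm{RSS}(S)-T)^2}{\mathrm{RSS}(S)}.\tag{6}$$

**Optimal partitions.** Suppose $S$ is not a single $B$-bin. It then contains an $A$-bin or a center bin, so $\mathrm{RSS}(S)\ge w$. At most two of its $A$- or $B$-bins lack their partner, so $|Q(S)-T|\le2w$. Hence (6) gives $\Gamma(S)\le5w$.

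Take an optimal partition, and delete the segments that are single $B$-bins. The remaining bins form maximal runs. A run covered by two or more segments contributes at least $2(\lambda-5w)>\lambda$. Covered by one segment, it contributes at most $\lambda$. So every run is one segment.

The run that contains the center is some $S_{ij}$. Every other run consists of $r\ge0$ complete pairs and one further $A$-bin, say $A$.

If $r\ge1$, the run has $T\ge3w$ and $\mathrm{RSS}-T=w+o(1)$. By (6), it contributes at least $\lambda-w/4-o(1)$. If we split it into single bins, the complete pairs contribute $o(1)$ in total by (5), and $A$ contributes

$$\lambda-\Gamma(A)=\lambda-(1-\log2)w+o(1).$$

This is smaller, because $1-\log2>1/4$. Hence $r=0$, and the partition consists of $S_{ij}$ and single bins.

**Their scores.** By (5), the single bins cost $\tau^2(u_i-u_m+u'_j-u'_m)$. The functionals telescope, so $\Pi(S_{ij})=\tau^2R_{ij}(s_i+s'_j)$. Since $Q(S_{ij})=T$,

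$$c(S_{ij})=\lambda+T\log\big(1-\Pi(S_{ij})/T\big)=\lambda-\tau^2R_{ij}(s_i+s'_j)+O(\omega^2).$$

This gives the formula of the lemma with $\kappa=\lambda-\tau^2(u_m+u'_m)$ and error $o(1)$ in place of $1/10$.

Finally, $\sqrt{\mathrm{RSS}_e}$ is 1-Lipschitz in the response vector, and every $\mathrm{RSS}_e$ is $\Omega(n^{-2})$. Computing the responses to a sufficiently large $O(\log n)$ number of bits therefore changes every score by $o(\tau^2)$. This takes polylogarithmic time per point. ∎

### A.2. Proof of Theorem 1

We may assume that $m$ is large. Every bin in (2) will consist of the integers of a cell $[tw,(t+1)w)$, and the smallest $x$-value will be $0$. Let $n$ be twice the number of points in the layout.

Steps 1a and 1b choose the layout and the inputs of Lemma 1 so that, for all $1\le i,j\le m$,

$$u_i+u'_j-R_{ij}(s_i+s'_j)=\alpha_i+\alpha'_j-2\langle a_i,a'_j\rangle\pm\tfrac1{20}.\tag{7}$$

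We index vector coordinates by $0,\dots,d$.

**Step 1a: a clustered design.** Take $d+1$ center bins, starting at the nodes $\xi_r=\xi_0+rJ$ for $0\le r\le d$. Here $J$ is a large multiple of $w$. Put the left pairs directly before the first center bin, and the right pairs directly after the last. Then $n=O(m)$, and every point is within $n$ of a node.

In the Lagrange basis of the nodes, with $t_i=(2i+1)w$,

$$G_{ij}=\mathrm{diag}(t_i,w,\dots,w,t_j)+O(n^2/J).$$

The diagonal matrix is at least the identity, so its inverse approximates $G_{ij}^{-1}$ with error $O(n^2/J)$. Put $K=10U$, and define the functionals by their values on this basis:

$$s_i=(Kt_ia_{i0},\ wa_{i1},\dots,wa_{i,d-1},\ a_{id}/K),$$

$$s'_j=(a'_{j0}/K,\ a'_{j1},\dots,a'_{j,d-1},\ Kt_ja'_{jd}).$$

Expanding the squares gives

$$R_{ij}(s_i+s'_j)=\varphi_i+\varphi'_j+2\langle a_i,a'_j\rangle+\frac{(a'_{j0})^2}{K^2t_i}+\frac{a_{id}^2}{K^2t_j}+O\Big(\frac{n^4U^4}{J}\Big),$$

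where

$$\varphi_i=K^2t_ia_{i0}^2+w\sum_{0<r<d}a_{ir}^2,\qquad\varphi'_j=K^2t_j(a'_{jd})^2+\frac1w\sum_{0<r<d}(a'_{jr})^2.$$

The two fractions with $K^2$ in the denominator sum to at most $1/500$. So (7) holds with $u_i=\alpha_i+\varphi_i$, $u'_j=\alpha'_j+\varphi'_j$ and a large enough $J=n^{O(1)}$.

**Step 1b: a design without gaps.** Take $h\ge m$ center bins and leave no cell empty. Let $p_0,\dots,p_d$ be polynomials that are orthonormal over the points of the center.

Rescale the center to $[0,1]$. As $h\to\infty$, its averaged Gram matrix of monomials tends to the positive definite Hilbert matrix. So the coefficients of each $p_r$ are $O(h^{-1/2})$. The whole layout lies in a fixed bounded interval, so $|p_r|=O(h^{-1/2})$ on it. In this basis, therefore, $G_{ij}=I+O(m/h)$.

Set $s_i(p_r)=a_{ir}$ and $s'_j(p_r)=a'_{jr}$. Then

$$R_{ij}(s_i+s'_j)=\|a_i+a'_j\|^2+O(U^2m/h).$$

So (7) holds with $u_i=\alpha_i+\|a_i\|^2$, $u'_j=\alpha'_j+\|a'_j\|^2$ and $h$ a large constant times $mU^2$.

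**Step 2: two samples.** Apply Lemma 1, with $H$ a large power of $n$. We obtain a sample $D$ of $n/2$ points with optimal score

$$\mathrm{opt}(D)=\kappa+\tau^2\big(\mu\pm\tfrac3{20}\big).$$

Let $D^0$ have the same $x$-values, and responses $y^0=Hx^d+\nu$ on every bin. Each of its segments costs $\lambda$. After rounding as in A.1, $\mathrm{opt}(D^0)=\lambda+o(\tau^2)$.

Consider all of $D$ as a single bin with the roles of $x$ and $y$ exchanged. We claim that this bin is regular. The values $y$ are distinct, since $x\ge0$ and $H$ is large.

Because $d\ge2$, the functions $1,x^d,x^{2d},\dots,x^{d^2},x$ are distinct monomials. They are therefore linearly independent on our more than $d^2$ points, and some $(d+2)\times(d+2)$ minor of their values is a nonzero integer. Replacing $x^d$ by $y/H=x^d+O(1/H)$ changes this minor by at most $n^{O(1)}/H<1$. Thus $x$ is not a polynomial of degree at most $d$ in $y$, which proves the claim. The same argument applies to $D^0$.

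The residual sums of these two exchanged bins are at least $n^{-C_1}$ for a constant $C_1$. Let their costs be $E$ and $E^0$. Both have absolute value $O(n\log n)$, and both can be computed in near-linear time.

**Step 3: mirroring.** Let $W$ be the right end of the cell that follows the last bin of the layout. For small $\sigma,\sigma_0>0$, the final sample consists of the points

$$\big(x,\ W-\sigma(y_{\max}-y)\big)\ \text{ for }(x,y)\in D,$$

$$\big(W-\sigma_0(y^0_{\max}-y^0),\ x\big)\ \text{ for }(x,y^0)\in D^0.$$

We take $\sigma,\sigma_0$ small enough that the shrunken coordinates lie in $(W-1,W]$.

Both coordinates have minimum $0$ and maximum $W$. Rescaling to $[0,1]$ thus shifts both scores equally, and we ignore it. Use the grid of $W/w$ cells.

In direction $X\to Y$, the bins are those of $D$, followed by one bin $Z$ that contains the mirrored $D^0$. By affine invariance, $c(Z)=E^0$. Direction $Y\to X$ is symmetric. The sample is regular, and in case (b) no cell is empty.

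We claim that $Z$ is a segment of its own in every optimal partition. Let $S'$ be a segment of $T'$ points directly before $Z$. For every degree, $\mathrm{RSS}_e(S'\cup Z)\ge\mathrm{RSS}_e(Z)\ge n^{-C_1}$. Using $|Z|\log(1+T'/|Z|)\le T'$, we get

$$c(S'\cup Z)\ge c(Z)-T'-(C_1+1)T'\log n.$$

On the other hand, $c(S')\le T'\log(3\sigma^2)+\lambda$. If $\sigma$ is below a fixed negative power of $n$, splitting off $Z$ is strictly better. The same holds for $\sigma_0$ in the other direction. Hence

$$\mathit{Score}_{X\to Y}-\mathit{Score}_{Y\to X}=\mathrm{opt}(D)-\mathrm{opt}(D^0)+n\log(\sigma/\sigma_0)+E^0-E.$$

Choose $\sigma,\sigma_0$ such that

$$n\log(\sigma/\sigma_0)=E-E^0+\lambda-\kappa-\tau^2/2\pm\tau^2/20.$$

The required ratio lies between $n^{-O(1)}$ and $n^{O(1)}$, so both numbers can be small enough and have $O(\log n)$ bits. The score difference is now $\tau^2(\mu-\frac12\pm\frac14)$. It is at most $-\tau^2/4$ if $\mu\le0$, and at least $\tau^2/4$ if $\mu\ge1$.

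Multiplying all coordinates by their common denominator gives an instance of Decide$(d,C)$. ∎

### A.3. Proof of Corollary 1

Let the integer inputs be bounded by $U_0=m^{O(1)}$. Vertical lines are handled by sorting. Write every other line as $y=ux+v$, where $u$ and $v$ have a common denominator of at most $U_0$. For a point $(p,q)$,

$$(q-up-v)^2=q^2+v^2-2\big\langle(p^2,\,pq,\,p,\,q),\ (-u^2/2,\,u,\,-uv,\,v)\big\rangle.$$

The left side is $0$ if the point lies on the line, and at least $U_0^{-2}$ otherwise. Multiplying by $U_0^2$ gives an instance of Pair$(4)$. Pad the vectors with zeros if $d>3$, and apply Theorem 1(a). ∎

### A.4. Proof of Corollary 2

We use the following result.

> **Saha et al. (2026, Lemma 3.1).** There are absolute constants $K_0,L_0,w_0$ with the following property. For all integers $\ell\ge1$ and $L\ge L_0$, and $M=\lceil L^{K_0\ell\sqrt L}\rceil$, there are maps $\phi,\psi:\{0,1\}^\ell\to\{0,\dots,M-1\}^{w_0}$ and a set $V\subseteq\{0,\dots,M\}$ such that, for all $x,y\in\{0,1\}^{\ell L}$ cut into $L$ blocks, the sum $\sum_{t=1}^L\langle\phi(x_t),\psi(y_t)\rangle$ is at most $M$, and lies in $V$ if and only if $\langle x,y\rangle=0$.

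For completeness we derive the constant-dimensional reduction that we need, using the Chinese remainder technique of Chen (2020).

Fix $c$ and $\theta>0$. Choose a constant $L\ge L_0$ such that $\beta=K_0\sqrt L\log_2L$ satisfies $\beta\ge2$ and $3c\beta/L\le\theta$. Let $\ell=\lceil(\log_2\log_2m)/\beta\rceil$. Then $\log_2m\le M=O(\log m)$ and $2^\ell=O(\sqrt{\log m})$.

There are only $M^{2w_02^\ell}=m^{o(1)}$ candidate pairs of maps, and each can be tested in polylogarithmic time. So we find suitable $\phi,\psi,V$ by exhaustive search.

Cut each input vector into $h=\lceil c\log_2m/(\ell L)\rceil$ chunks of length $\ell L$, padding with zeros. For large $m$ we have $h\le M$. Map each chunk to $\mathbb Z^{w_0L}$, using $\phi$ for the first set and $\psi$ for the second. Take $h$ distinct primes in $(M,M^2]$, and combine the chunks coordinatewise by the Chinese remainder theorem. The resulting vectors $a,a'\in\mathbb Z^{w_0L}$ have nonnegative entries below

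$$M^{2h}\le m^{3c\beta/L}\le m^\theta.$$

Modulo the $t$-th prime, $\langle a,a'\rangle$ equals the sum belonging to the $t$-th chunk, and that sum is smaller than the prime. Thus the original vectors are orthogonal exactly when all $h$ residues of $v=\langle a,a'\rangle$ lie in $V$. There are $O(m^{2\theta})$ such values $v$ in the possible range, and we enumerate them.

For each such $v$, the identity

$$(\langle a,a'\rangle-v)^2=v^2-2\big\langle(a\otimes a,\ a),\ (-\tfrac12a'\otimes a',\ va')\big\rangle$$

gives an instance of Pair$(k)$ with constant $k$ and $U=O(m^{4\theta})$. Theorem 1(b), with $d=k-1$, turns it into an instance of Decide$(d,C)$ with $n=O(m^{1+8\theta})$ and no empty cell.

Suppose that for some $0<\varepsilon<1/2$, these instances could be solved in time $O(n^{2-\varepsilon})$ for every $d$ and $C$. Take $\theta=\varepsilon/36$. For every $c$ we would then solve orthogonal vectors in time

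$$O\big(m^{2\theta+(1+8\theta)(2-\varepsilon)}\big)=O(m^{2-\varepsilon/2}),$$

contradicting OVH. ∎

## B. Algorithms

Write $(i,j]$ for the segment of bins $i+1,\dots,j$. Let $z_i\in\mathbb R^{3d+3}$ collect the sums of $x^r$ ($0\le r\le2d$), $x^ry$ ($0\le r\le d$) and $y^2$ over the first $i$ bins. All $z_i$ are computed in time $O(n)$.

Both algorithms evaluate a recursion

$$F_0=0,\qquad F_j=\min_{i<j}\,[F_i+\tilde c(i,j)]$$

for a proxy cost $\tilde c$. To process a range of positions, we first process its left half. We then perform a *transfer*, which finds for every $j$ in the right half the best $i$ in the left half. Finally we process the right half. Back-pointers give the partition.

### B.1. Proof of Theorem 2

We use the following result.

> **Agarwal et al. (2013, Theorem 1.4).** Fix $k$, $\varepsilon>0$, and bounds on the number and degree of the polynomial inequalities that define a query range. Any $N$ points in $\mathbb R^k$ can be preprocessed in expected time $O(N^{1+\varepsilon})$ so that semigroup range queries take time $O(N^{1-1/k}\log^{O(1)}N)$.

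With the minimum index as the semigroup operation, a query returns a point of the range if there is one.

If $b^2\le n$, the plain dynamic program takes time $O(n)$. Assume from now on that $n<b^2$.

Every variance $\mathrm{RSS}_e/T$ lies between $n^{-O(1)}$ and $n^{O(1)}$. Cover this range by $O(n^\varepsilon\log n)$ intervals $[t,t(1+n^{-\varepsilon}))$. On each of them, a Taylor polynomial of constant degree $\lceil(C+2)/\varepsilon\rceil$ approximates the logarithm within $n^{-C-2}$. Let $\tilde c$ be (1) with the logarithm of the variance replaced by this approximation. The score of every partition changes by at most $n^{-C-1}$.

For a transfer, store the points $(z_i,F_i)\in\mathbb R^{3d+4}$ of the left half. The variance of $(i,j]$ is a rational function of $z_j-z_i$, of constant degree and with positive denominator. So for fixed $j$ and a threshold $f$, the condition $F_i+\tilde c(i,j)\le f$ is a union of $O(n^\varepsilon\log n)$ ranges of constant complexity, one for each degree and interval. A binary search over $f$ with $O(\log n)$ steps finds an $i$ within $n^{-C-2}$ of the best. We record the value $F_i+\tilde c(i,j)$ of that $i$.

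By induction, each $F_j$ is the proxy score of an actual partition, and exceeds the proxy optimum by at most $jn^{-C-2}$. The true score of the output is therefore within $3n^{-C-1}\le n^{-C}$ of the optimum.

A transfer on $N$ positions takes expected time $N^{2-1/(3d+4)}n^\varepsilon\log^{O(1)}n$. Summing over the recursion, using $n<b^2$, and rescaling $\varepsilon$ gives the claim. ∎

### B.2. Proof of Theorem 3

For a model $\theta=(p,\sigma^2)$, define the additive loss

$$\mathcal L_S(\theta)=\sum_{(x,y)\in S}\Big[\frac{(y-p(x))^2}{\sigma^2}+\log\sigma^2-1\Big].$$

Its minimum over models of degree at most $e$ is $c_e(S)=T\log(\mathrm{RSS}_e(S)/T)$. Let $\hat G(S)$ be the Gram matrix of $1,x,\dots,x^d,y$ on $S$. By regularity, $1\le\det\hat G(S)\le n^{O(1)}$ for every segment.

**Lemma 2** *Let a segment $S$ consist of a core segment $S'$ and at most two flanking segments with union $W$. Suppose that $\hat G(W)\preceq\eta\,\hat G(S')$ with $0<\eta\le1/4$. Suppose also that splitting $S$ into these parts lowers the total of $c_e$ by at most $\Lambda$. Then the degree-$e$ fit $\theta'$ of $S'$ satisfies*

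$$\mathcal L_S(\theta')\le c_e(S)+31\eta\Lambda.$$

*Proof.* Subtract the fitted polynomial of $S$ from $y$ and rescale, so that the fit of $S$ is $\theta=(0,1)$. Then $y$ is orthogonal on $S$ to polynomials of degree at most $e$. Moreover, $\sum_Sy^2=T$ and $c_e(S)=0$.

The decrease from splitting is the sum of the nonnegative terms $\mathcal L_V(\theta)-c_e(V)$ over the parts $V$. Hence, for every model $\theta''$ of degree at most $e$,

$$\mathcal L_W(\theta)-\mathcal L_W(\theta'')\le\Lambda.\tag{8}$$

Write $\theta'=(p,\sigma^2)$ and $P=\sum_{S'}p^2$. By orthogonality, $P=\sum_{S'}yp=-\sum_Wyp$. The Gram condition gives

$$\sum_Wp^2\le\eta P,\qquad\sum_Wy^2\le\eta T,\qquad|W|\le\eta|S'|.$$

The Cauchy–Schwarz inequality yields $P\le\eta^2T$. Taking $\theta''=(-p/\eta,1)$ in (8) yields $\Lambda\ge2P/\eta-P/\eta$, so $P\le\eta\Lambda$.

Next put $D=\sum_Wy^2-|W|$ and $t=D/(2\eta T)$. Then $|D|\le\eta T$, so $|t|\le1/2$. Taking $\theta''=(0,1/(1-t))$ in (8), and using $\log(1-t)\ge-t-t^2$, gives

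$$\Lambda\ge tD-|W|t^2\ge\frac{D^2}{4\eta T}.$$

Together, $(D+P)^2\le2D^2+2P^2\le9\eta T\Lambda$.

Finally, $\sigma^2=1-(D+P)/|S'|\ge1/2$, since $|S'|\ge T/(1+\eta)$. By orthogonality and (3),

$$\mathcal L_S(\theta')=T\,g(1/\sigma^2)+\frac{\sum_Sp^2}{\sigma^2}\le\frac{2T(D+P)^2}{|S'|^2}+2(1+\eta)P\le31\eta\Lambda.\qquad∎$$

**The algorithm.** Put $\Lambda=2((d+2)\log n+1)$ and $\eta=\delta/(31\Lambda)$. Consider a transfer from positions $i\le h$ to positions $j>h$.

Moving outwards from $h$, group the left positions greedily into windows on which $\det\hat G((i,h+1])$ varies by a factor of at most $1+\eta/2$. Group the right positions likewise, using $\det\hat G((h,j])$. Each side has $O(\eta^{-1}\log n)$ windows.

For windows $I$ and $J$, let the core be $S'=(\max I,\min J]$. If $0\prec G\preceq G'$ and $\det G'\le(1+\eta/2)\det G$, then $G'\preceq(1+\eta/2)G$. So every segment $(i,j]$ with $i\in I$ and $j\in J$ satisfies the Gram condition of Lemma 2.

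Let $\theta'_e$ be the degree-$e$ fit of the core, and define

$$\tilde c(i,j)=\min_{1\le e\le d}\big[\mathcal L_{(i,j]}(\theta'_e)+(e+2)\log n\big]\ \ge\ c((i,j]).$$

Each pair $i<j$ occurs in exactly one transfer, so this defines $\tilde c$ everywhere.

Since $\mathcal L_{(i,j]}=\mathcal L_{(0,j]}-\mathcal L_{(0,i]}$, the best $i\in I$ for a given degree does not depend on $j\in J$. A pair of windows thus takes time $O(|I|+|J|)$. One level of the recursion takes time $O(b\,\eta^{-1}\log n)$, and the total is $O(n+\delta^{-1}b\log^3n)$.

**Correctness.** Let $\mathcal P^*$ minimize $\mathrm{score}(\mathcal P')+\delta|\mathcal P'|$. Let $S\in\mathcal P^*$, with best degree $e$ in (1). Splitting $S$ into at most three parts of degree $e$ cannot improve this objective, so it lowers the total of $c_e$ by at most $\Lambda$. Lemma 2 gives $\tilde c(S)\le c(S)+\delta$.

The output $\mathcal P$ minimizes the proxy score exactly. Therefore, for every partition $\mathcal P'$,

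$$\mathrm{score}(\mathcal P)\le\sum_{S\in\mathcal P}\tilde c(S)\le\sum_{S\in\mathcal P^*}\tilde c(S)\le\mathrm{score}(\mathcal P^*)+\delta|\mathcal P^*|\le\mathrm{score}(\mathcal P')+\delta|\mathcal P'|.\qquad∎$$
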